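# Finite-Order Learning of Recurrent Neural Networks with Global L₂ Gain Arbitrarily Close to One

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Recurrent Neural Network (RNN) used in real-time signal processing must be trained while it runs. The memory and the work per sample of its training algorithm should therefore not grow with time. Since the signal statistics are seldom known, the algorithm should also be L₂-stable: for every input, the energy of the prediction error should be bounded by a multiple of the disturbance energy plus a constant. For linear filters, the Least Mean Square (LMS) algorithm meets both demands with the best possible gain, which is one. This paper asks whether both can be met when the weights of hidden layers are unknown.

In [1], Y. Wu, X. Yang and Q. Song raised this problem for output-feedback networks and proposed a gradient method with normalization, a dead zone and hybrid switching. Their hidden layer analysis assumes a sign condition motivated by a local basin of attraction (their equation (40)). Moreover, their disturbance signal contains the weight and state errors of the rest of the network. Earlier, M. Rupp and A. Sayed had analyzed such networks by the small gain theorem [2]. In [3], B. Hassibi, A. Sayed and T. Kailath extended the H∞ optimality of LMS to backpropagation, but only locally. Hassibi and Kailath then derived global estimators, which are infinite-dimensional [4].

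Later results also meet only part of the demand. Global finite-dimensional adaptive laws are known under convexity, concavity or monotonicity assumptions [5] [6] [7], and N. Boffi and J.-J. Slotine describe the general nonlinear parameterization as unsolved [8]. P.-Y. Massé and Y. Ollivier proved local convergence of real-time recurrent learning [9]. If memory may grow, LMS in a function space containing all the networks has gain one, by the argument of [10]. Recently, I. Doron-Arad, I. Mehalel and E. Mossel bounded the total squared error of general parametric classes on noise-free data, again without restricting memory [11].

We show that both demands can be met for **every real-analytic model with weights and inputs in compact sets**. The algorithm, called Elimination LMS (E-LMS), is deterministic and time-invariant, and its state is a bounded vector of fixed dimension. The results are as follows.

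- For every γ > 1, E-LMS has L₂ gain at most γ on any such regression model (Theorem 2). No excitation, identifiability, convexity or good initial guess is assumed.
- Every analytic output-feedback RNN with bounded signals, of any depth and even with chaotic dynamics, can be learned from noisy measurements with an explicit finite gain. For contractive networks, the gain is again arbitrarily close to one (Theorem 3).
- A finite-order algorithm can have gain exactly one if and only if the model spans a finite-dimensional space of functions (Theorem 4). Sigmoidal networks do not, so the condition γ > 1 is sharp for them.

E-LMS treats each sample as an equation for the weights. It reduces this equation against a fixed number of stored equations, much as in Gaussian elimination. The reduction is exact, so no approximation error accumulates over an infinite horizon. The main difficulty is that a stored equation is used many times, and its noise is paid for each time. We overcome this by a streaming selection rule whose chosen equation has at most a constant times the average noise, although the noise is never observed.

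Several tools are borrowed. The division of power series is due to Hironaka and Grauert (see [12]), and the finiteness step that follows it is taken from J. Denef and L. van den Dries [13]. E. Sontag showed that finitely many exact experiments determine an analytic model [14]. Stored data are used in concurrent learning for linear parameterizations [15], and Carathéodory's theorem is used to compress Gram matrices in [16]. Our last stage is the exponentiated gradient rule of [17].

Section 2 describes the model and the algorithm. Section 3 proves stability, first for one output and then for multi-input multi-output (MIMO) networks, and ends with the lower bound. Section 4 gives three applications, and Section 5 concludes.

## 2. E-LMS learning algorithm

Consider an RNN whose output is measured with a disturbance ε(k):

$$y(k)=F\big(\theta^*,u(k),y(k-1),\dots,y(k-n)\big),\qquad d(k)=y(k)+\varepsilon(k),\qquad k\ge1. \tag{1}$$

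The unknown weight vector θ\* lies in a known compact set Θ ⊂ ℝᵖ. The inputs lie in a compact box 𝒰, and the unknown initial outputs lie in a compact box 𝒴. We assume that F is real-analytic near Θ × 𝒰 × 𝒴ⁿ and maps this set into 𝒴. The network VΦ(Wx) of [1] with tanh or logistic units is an example, as are its deeper versions.

Section 3.5 reduces (1) to the scalar regression

$$d(k)=f(\theta^*,x(k))+v(k),\qquad x(k)\in X, \tag{2}$$

where X is compact and f is real-analytic near Θ × X. The sequences x and v are arbitrary. For a prediction ŷ(k) made before d(k) arrives, define

$$e(k)=d(k)-\hat y(k),\qquad r(k)=f(\theta^*,x(k))-\hat y(k).$$

We write |·| for the Euclidean norm and $\|v\|_T^2=\sum_{k=1}^T|v(k)|^2$.

An *algorithm of finite order q* has a fixed initial state and the form

$$\hat y(k)=H(z(k),x(k)),\qquad z(k+1)=\Psi(z(k),x(k),d(k)),\qquad z(k)\in\mathbb R^q, \tag{3}$$

where H and Ψ are *tame*, meaning definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [18]. Some such condition is needed to prevent an algorithm from storing the whole past in the digits of one real number. Tame maps include all those built in finitely many steps from arithmetic, comparisons, roots, exponentials and analytic functions restricted to compact boxes. The algorithm is *bounded* if z(k) stays in a bounded set independent of the data.

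E-LMS stores one equation at each node of a finite forest. We write μ ≺ ν when μ is a proper ancestor of ν, and μ ⪰ ν when μ is ν or a descendant of ν. The following proposition, proved in Section 3.2, supplies the forest.

**Proposition 1.** *For each θ₀ ∈ Θ there are a closed ball 𝔅 of positive radius centered at θ₀, constants C ≥ 1 and κ ∈ (0,1], and a finite forest 𝒯 with the following properties. Each node ν carries a compact box $K_\nu$ and a function $G_\nu:\mathfrak B\times K_\nu\to[-\kappa,\kappa]$. Let x ∈ X, let a pivot $(\pi_\nu,c_\nu)\in K_\nu\times[-\kappa,\kappa]$ be given at each node, and put*

$$N_\nu(\theta)=G_\nu(\theta,\pi_\nu)-c_\nu .$$

*These data determine, by tame maps, a number y°, a possibly empty path descending from a root, and quantities $\sigma_\nu\in(0,1]$, $\zeta_\nu\in K_\nu$, $g_\nu$, $h_\nu(\theta)$ at the nodes of the path. The $\sigma_\nu$ are nonincreasing along the path. Set $\sigma_\mu=h_\mu=0$ off the path. Then, for θ, θ′ ∈ 𝔅 and ν on the path,*

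$$f(\theta,x)=y^\circ+\sum_\mu h_\mu(\theta)N_\mu(\theta), \tag{4}$$

$$\big|f(\theta,x)-y^\circ-\sigma_\nu\big(G_\nu(\theta,\zeta_\nu)-g_\nu\big)\big|\le C\sum_{\mu\prec\nu}\sigma_\mu|N_\mu(\theta)|, \tag{5}$$

$$\Big|G_\nu(\theta,\zeta_\nu)-g_\nu-\sum_{\mu\succeq\nu}\frac{h_\mu(\theta)}{\sigma_\nu}N_\mu(\theta)\Big|\le C\sum_{\mu\prec\nu}|N_\mu(\theta)|, \tag{6}$$

$$|y^\circ|,|g_\nu|\le C,\qquad |h_\nu(\theta)|\le C\sigma_\nu,\qquad |h_\nu(\theta)-h_\nu(\theta')|\le C\sigma_\nu|\theta-\theta'|. \tag{7}$$

A pivot represents the equation $G_\nu(\theta,\pi_\nu)=c_\nu$, whose error is $N_\nu(\theta^*)$. By (4), the prediction y° is exact when all stored equations are exact.

Fix finitely many of these forests so that their balls, with radii halved, cover Θ. The only design parameter is a number ρ ∈ (0,1] smaller than all the halved radii. Choose points θ¹, …, θˢ ∈ Θ, with S = O(ρ⁻ᵖ), such that every point of Θ is within ρ of one of them. The ball of radius ρ about each θⁱ lies in the ball of one of the fixed forests.

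For each i, we run a *local filter* on such a forest. Initially the $\pi_\nu\in K_\nu$ are arbitrary, $c_\nu=0$, each node has an empty list, and the LMS vector $\hat N\in\mathbb R^{\mathcal T}$ is zero. The mixing weights start at $a_i=1/S$. Step k consists of the following operations, in which the index i is suppressed when possible.

**(a) Prediction.** Each local filter applies Proposition 1 to x(k) and its current pivots, and forms $h=(h_\mu(\theta^i))_\mu$. The local and overall predictions are

$$\hat y_i=y^\circ+h^T\hat N,\qquad \hat y=\sum_i a_i\hat y_i. \tag{8}$$

Then d(k) is received.

**(b) Readings.** Each node on the path computes a reading and a signature,

$$t_\nu=\operatorname{clip}_{[-\kappa,\kappa]}\Big(g_\nu+\frac{d-y^\circ}{\sigma_\nu}\Big),\qquad
\psi_\nu=\Big(1,\ t_\nu-g_\nu,\ \Big(\frac{h_\mu(\theta^i)}{\sigma_\nu}\Big)_{\mu\succeq\nu},\ \Big(\frac{\sigma_\mu}{\sigma_\nu}\Big)_{\mu\succeq\nu}\Big). \tag{9}$$

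The signature is a column vector of dimension at most D = 2 + 2|𝒯|.

**(c) Compression.** Each node on the path appends the record $(\zeta_\nu,t_\nu,\psi_\nu)$ to its list, with weight $\omega=\sigma_\nu^2$. If the list now has D² + 1 records, there is a relation $\sum_l\lambda_l\psi_l\psi_l^T=0$ with some $\lambda_l>0$. Replace each $\omega_l$ by $\omega_l-\lambda_l\min_{\lambda_j>0}(\omega_j/\lambda_j)$ and delete the records of weight zero. This shortens the list, keeps the weights positive, and preserves

$$\Gamma_\nu=\sum_l\omega_l\psi_l\psi_l^T .$$

In particular, it preserves the *mass* $\sum_l\omega_l$, which is the first entry of $\Gamma_\nu$.

**(d) Gradient steps.** Using the overall error e = d − ŷ, set

$$\hat N\leftarrow\operatorname{clip}_{[-2,2]}(\hat N+\rho\,e\,h),\qquad a_i\leftarrow\frac{a_i\exp(\rho\,e\,\hat y_i)}{\sum_j a_j\exp(\rho\,e\,\hat y_j)}. \tag{10}$$

The clipping is coordinatewise.

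**(e) Renewal.** Visit all nodes from the roots downward. A node ν is *renewed* if its mass is at least ρ⁻² and either it is a root or its parent has been renewed in this step. In that case, select a record (ζ, t, ψ) of its list that minimizes $\psi^T\Gamma_\nu^+\psi$, where ⁺ denotes the pseudoinverse. Set $(\pi_\nu,c_\nu)\leftarrow(\zeta,t)$ and $\hat N_\nu\leftarrow0$, and empty the list.

**Remark 1.** *The relation in (c) is found by Gaussian elimination, and ties are broken by index. Each step thus uses a bounded number of elementary operations and evaluations of fixed analytic functions. No nonconvex optimization is performed, and no bound on the disturbance is needed.*

## 3. Robust stability analysis

We first construct the forest. We then bound the errors of the pivots by a small gain argument, and deduce the stability of the whole algorithm.

### 3.1 Division of analytic functions

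Let ℝ{θ, ξ} be the ring of convergent power series at the origin, where ξ is a finite vector of parameters. The *support* of $F=\sum_\alpha F_\alpha(\xi)\theta^\alpha$ is the set of α ∈ ℕᵖ with $F_\alpha\ne0$.

Fix a linear form 𝓛 on ℝᵖ whose coefficients are positive and rationally independent. The *initial exponent* of a nonzero series in θ is the unique element of its support that minimizes 𝓛.

A *staircase* is a set Δ ⊂ ℕᵖ, possibly empty, with Δ + ℕᵖ = Δ. By Dickson's lemma, there is no infinite strictly increasing sequence of staircases.

The next lemma combines two known arguments [12] [13]. We prove it in the form needed here.

**Lemma 1.** *Let $P_1,\dots,P_j\in\mathbb R\{\theta,\xi\}$, where j ≥ 0 and each $P_i(\cdot,0)$ is nonzero with initial exponent $\alpha_i$. Put $\Delta=\bigcup_i(\alpha_i+\mathbb N^p)$ and $\Delta'=\mathbb N^p\setminus(\Delta\cup\{0\})$. Every F ∈ ℝ{θ, ξ} has a representation by convergent series*

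$$F=b(\xi)+\sum_{i=1}^jQ_iP_i+\sum_{\alpha\in A}R_\alpha(\xi)\,U_\alpha(\theta,\xi), \tag{11}$$

*where A ⊂ Δ′ is finite and each $U_\alpha-\theta^\alpha$ has support in Δ′ ∖ A.*

**Proof:** Rescale each $P_i$ so that $\theta^{\alpha_i}$ has coefficient one in $P_i(\cdot,0)$. Consider the submultiplicative norm

$$\Big\|\sum F_{\alpha\beta}\theta^\alpha\xi^\beta\Big\|=\sum|F_{\alpha\beta}|\,\tau^{\mathcal L(\alpha)}\tau_1^{|\beta|}.$$

Taking first τ and then τ₁ small, we ensure that F has finite norm and that $\|P_i-\theta^{\alpha_i}\|\le\frac12\|\theta^{\alpha_i}\|$ for all i.

Assign each monomial of F whose θ-exponent lies in Δ to the first $\theta^{\alpha_i}$ that divides it. This gives $F=\sum_i\theta^{\alpha_i}F_i+F_0$, where $F_0$ has support outside Δ and $\sum_i\|\theta^{\alpha_i}\|\|F_i\|+\|F_0\|=\|F\|$. Hence

$$F=\sum_iF_iP_i+F_0+F',\qquad\|F'\|\le\tfrac12\|F\|.$$

Repeating with F′ and summing the geometric series gives $F=b(\xi)+\sum_iQ_iP_i+R$, where $R=\sum_\alpha R_\alpha(\xi)\theta^\alpha$ has support in Δ′.

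Since ℝ{ξ} is Noetherian, the ideal generated by all the $R_\alpha$ is generated by those with α in a finite set A ⊂ Δ′. Let 𝓘 be the ideal they generate in ℝ{θ, ξ}, and put $R'=R-\sum_{\alpha\in A}R_\alpha\theta^\alpha$. Every truncation of R′ in θ lies in 𝓘. By Krull's intersection theorem, so does R′. Thus $R'=\sum_{\alpha\in A}R_\alpha V_\alpha$ with convergent $V_\alpha$.

The support of R′ lies in Δ′ ∖ A, and the $R_\alpha$ do not depend on θ. We may therefore delete from each $V_\alpha$ the terms whose θ-exponent is outside Δ′ ∖ A. This affects neither the identity nor convergence. Take $U_\alpha=\theta^\alpha+V_\alpha$. ■

### 3.2 Construction of the forest

The plan is to normalize the last sum in (11) and to divide it again, using a stored copy of itself as an additional divisor. Each new divisor enlarges the staircase, so the process must stop.

**Proof of Proposition 1:** Translate θ₀ to 0. A *scheme* for $(F;P_1,\dots,P_j)$, over a closed ball 𝔅 about 0 and a compact parameter box B, is a finite recursive object with three parts.

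i) An identity on 𝔅 × B,

$$F(\theta,\xi)=b(\xi)+\sum_{i\le j}Q_i(\theta,\xi)P_i(\theta,\xi)+s(\xi)\,G(\theta,\xi,w(\xi)). \tag{12}$$

Here G is linear in the vector w and vanishes at θ = 0. The functions b, $Q_i$ and the coefficients of G are analytic near 𝔅 × B. The maps w and s : B → [0,1] are tame.

ii) A finite, possibly empty, list of compact boxes Ω that cover {w(ξ) : s(ξ) > 0}.

iii) For each Ω, a number $\kappa_\Omega>0$ and a scheme for

$$\big(G(\theta,\xi,w);\ P_1(\theta,\xi),\dots,P_j(\theta,\xi),\ G(\theta,\xi',w')-c\big) \tag{13}$$

over 𝔅 and the box $B\times\Omega\times B\times\Omega\times[-\kappa_\Omega,\kappa_\Omega]$ of parameters (ξ, w, ξ′, w′, c).

By induction on its depth, a scheme restricts to any smaller ball and box.

*Existence of schemes.* Suppose F and the $P_i$ are analytic near (0, ξ⁰), and no $P_i(\cdot,\xi^0)$ is the zero series. We claim that a scheme exists over some ball and some box with ξ⁰ in its interior.

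If not, Dickson's lemma gives a counterexample whose staircase Δ is maximal among all counterexamples, with any number of parameters and divisors. Apply Lemma 1 at ξ⁰. If A is empty, (11) is already a scheme with s = 0. Otherwise, write $\mathbf R=(R_\alpha)_{\alpha\in A}$, choose $M>|\mathbf R(\xi^0)|$, and put

$$G=M\sum_{\alpha\in A}w_\alpha U_\alpha,\qquad s=|\mathbf R|/M,\qquad w(\xi)=\mathbf R/|\mathbf R|,$$

with w(ξ) = 0 where **R** vanishes. Then i) holds near (0, ξ⁰).

Let w⁰ be a unit vector, and consider (13) at the parameter point (ξ⁰, w⁰, ξ⁰, w⁰, 0). The old divisors keep their initial exponents. The new divisor is G(·, ξ⁰, w⁰). It is nonzero, because its coefficients indexed by A form the vector Mw⁰, and its support avoids Δ. The staircase of (13) is therefore strictly larger than Δ.

By maximality, (13) has a scheme near this point. We restrict it to a box $B\times\Omega\times B\times\Omega\times[-\kappa_\Omega,\kappa_\Omega]$, where B and Ω are neighborhoods of ξ⁰ and w⁰ that depend on w⁰. Finitely many of the boxes Ω cover the unit sphere. Intersect the corresponding boxes B and balls, and shrink them so that i) holds. This produces a scheme for the supposed counterexample and proves the claim.

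*The forest.* Apply the claim with j = 0, F = f and ξ = x at every point of X. Keep finitely many schemes whose boxes cover X, over a common ball 𝔅. The nodes of 𝒯 are the occurrences of boxes Ω in these schemes, ordered by the recursion.

For a node ν given by Ω in a scheme over B, put $K_\nu=B\times\Omega$, and let $G_\nu$ be the function G of that scheme. Let κ be the minimum of 1 and all the $\kappa_\Omega$. Since $G_\nu(0,\cdot)=0$, a final shrinking of 𝔅 gives $|G_\nu|\le\kappa$.

Given x and the pivots, start with ξ₀ = x in the first scheme whose box contains x. At stage j, stop if s(ξⱼ) = 0, and set L = j. Otherwise, let $\nu=\nu_{j+1}$ be the first listed box containing w(ξⱼ), and enter its scheme with

$$\zeta_\nu=(\xi_j,w(\xi_j)),\qquad\xi_{j+1}=(\zeta_\nu,\pi_\nu,c_\nu),\qquad\sigma_{j+1}=\sigma_j\,s(\xi_j).$$

Here σ₀ = 1, and $\sigma_{\nu_j}$ means $\sigma_j$. At stage j the divisors are exactly $N_{\nu_1},\dots,N_{\nu_j}$. Write $G_0=f(\theta,x)$ and $G_j=G_{\nu_j}(\theta,\zeta_{\nu_j})$. Then (12) becomes

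$$\sigma_lG_l=\sigma_lb_l+\sigma_l\sum_{i=1}^lQ_{li}(\theta)N_{\nu_i}(\theta)+\sigma_{l+1}G_{l+1},\qquad0\le l\le L, \tag{14}$$

where the last term is absent for l = L. Define

$$y^\circ=\sum_{l=0}^L\sigma_lb_l,\qquad g_{\nu_j}=\sum_{l=j}^L\frac{\sigma_l}{\sigma_j}b_l,\qquad h_{\nu_i}(\theta)=\sum_{l=i}^L\sigma_lQ_{li}(\theta).$$

All these maps are tame. By compactness, the $b_l$, the $Q_{li}$ and the θ-derivatives of the $Q_{li}$ are uniformly bounded. Since the $\sigma_l$ are nonincreasing, (7) follows. Summing (14) over all l gives (4). Summing over l < j gives (5). Summing over l ≥ j and dividing by $\sigma_j$ gives (6). ■

### 3.3 Analysis of the pivots

From now on, ≲ denotes an inequality up to a factor that depends only on Θ and the fixed forests. The factor does not depend on ρ, θ\*, T or the signals.

Consider a local filter with |θ\* − θⁱ| ≤ ρ. Let $N_\nu(k)$ be the error at θ\* of the pivot used in step k. Then $|N_\nu(k)|\le2$ and $|N_\nu(1)|\le1$.

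The renewals of ν divide time into consecutive intervals, its *epochs*. An epoch is *complete* if it ends with a step at which ν is renewed. The mass of an epoch I is $\sum_{k\in I}\sigma_\nu(k)^2$.

**Lemma 2.** *The epochs of a node ν have the following properties.*

*i) The pivots of ν and of its descendants are constant during an epoch of ν. A complete epoch of ν is a union of complete epochs of any given ancestor.*

*ii) Every epoch has mass at most (|𝒯| + 1)ρ⁻², and every complete epoch has mass at least ρ⁻².*

*iii) If the record selected at the end of a complete epoch I was created at time k\*, then for every vector λ,*

$$\rho^{-2}\big(\lambda^T\psi_\nu(k^*)\big)^2\le D\sum_{k\in I}\sigma_\nu(k)^2\big(\lambda^T\psi_\nu(k)\big)^2. \tag{15}$$

*Here and below, terms carrying a factor $\sigma_\nu(k)=0$ are omitted.*

**Proof:** Whenever a node is renewed, so are all its ancestors. This gives i).

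The lower bound in ii) is part of the renewal rule. The mass of a root never exceeds ρ⁻² + 1. For another node, the mass is below ρ⁻² initially and at the end of every step in which its parent is renewed. Until the parent's next renewal, it gains no more mass than the parent does. By induction, the mass at depth j is at most jρ⁻² + 1, roots having depth one.

For iii), compression preserves $\Gamma=\sum_{k\in I}\sigma_\nu^2\psi_\nu\psi_\nu^T$. Over the final list,

$$\sum_l\omega_l\,\psi_l^T\Gamma^+\psi_l=\operatorname{rank}\Gamma\le D,\qquad\sum_l\omega_l\ge\rho^{-2}.$$

The selected signature ψ therefore satisfies $\psi^T\Gamma^+\psi\le D\rho^2$. It lies in the range of Γ because its weight is positive. The Cauchy–Schwarz inequality gives $(\lambda^T\psi)^2\le(\psi^T\Gamma^+\psi)(\lambda^T\Gamma\lambda)$, which proves (15). ■

For a set of times I, define the energy with which the pivot error at ν is used:

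$$E_\nu(I)=\sum_{k\in I}\sigma_\nu(k)^2N_\nu(k)^2 .$$

For a horizon T, put

$$E_\nu=E_\nu([1,T]),\qquad J_\nu=\rho^{-2}\sum_{k\le T:\ \nu\text{ renewed at }k}N_\nu(k+1)^2,$$

and let E and J be their sums over all nodes.

**Theorem 1.** *There is ρ\* > 0 such that, whenever ρ ≤ ρ\* and |θ\* − θⁱ| ≤ ρ, the local filter i satisfies, for all signals and all T,*

$$E+J\lesssim\|v\|_T^2+\rho^{-2}. \tag{16}$$

**Proof:** Fix a complete epoch I of ν with selected time k\*, and put

$$\Xi=\sum_{k\in I}v(k)^2+\sum_{\mu\prec\nu}E_\mu(I)+\rho^2\sum_{\mu\succeq\nu}E_\mu(I).$$

For k ∈ I with $\sigma_\nu(k)>0$, the error of the reading is $n(k)=t_\nu(k)-G_\nu(\theta^*,\zeta_\nu(k))$. The new pivot has error −n(k\*). We shall prove

$$\rho^{-2}n(k^*)^2\lesssim\Xi. \tag{17}$$

Since $|G_\nu|\le\kappa$, the clipping in (9) cannot increase the error. By (5),

$$\sigma_\nu|n|\le|v|+C\sum_{\mu\prec\nu}\sigma_\mu|N_\mu|,\qquad\text{hence}\qquad\sum_{k\in I}\sigma_\nu^2n^2\lesssim\Xi. \tag{18}$$

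Next we approximate n(k) by

$$\ell(k)=t_\nu(k)-g_\nu(k)-\sum_{\mu\succeq\nu}\frac{h_\mu(\theta^i;k)}{\sigma_\nu(k)}N_\mu .$$

By Lemma 2 i), the numbers $N_\mu$ in this sum are constant on I. Thus $\ell(k)=\lambda^T\psi_\nu(k)$ for a single vector λ. By (6) and (7), $|n(k)-\ell(k)|\le C\chi(k)$, where

$$\chi(k)=\sum_{\mu\prec\nu}|N_\mu(k)|+\rho\sum_{\mu\succeq\nu}\frac{\sigma_\mu(k)}{\sigma_\nu(k)}|N_\mu| .$$

For μ ≺ ν we have $\sigma_\nu\le\sigma_\mu$, so $\sum_I\sigma_\nu^2\chi^2\lesssim\Xi$. Together with (18), this gives $\sum_I\sigma_\nu^2\ell^2\lesssim\Xi$. Then (15) yields

$$\rho^{-2}\ell(k^*)^2\lesssim\Xi. \tag{19}$$

It remains to bound χ(k\*). If μ ≺ ν, then k\* lies in a complete epoch of μ contained in I. On that epoch $N_\mu$ is constant and the mass is at least ρ⁻². Hence

$$\rho^{-2}N_\mu(k^*)^2\le E_\mu(I).$$

If μ ⪰ ν, apply (15) to the coordinate $\sigma_\mu/\sigma_\nu$ of the signature, and multiply by the constant $N_\mu^2$:

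$$\rho^{-2}\frac{\sigma_\mu(k^*)^2}{\sigma_\nu(k^*)^2}N_\mu^2\le D\,E_\mu(I).$$

Therefore $\rho^{-2}\chi(k^*)^2\lesssim\Xi$. With (19), this proves (17).

Summing (17) over the complete epochs of ν contained in [1,T] gives

$$J_\nu\lesssim\|v\|_T^2+\sum_{\mu\prec\nu}E_\mu+\rho^2E. \tag{20}$$

Every epoch that meets [1,T], except the first, uses a pivot counted in $J_\nu$. The upper bound on the masses therefore gives

$$E_\nu\lesssim J_\nu+\rho^{-2}. \tag{21}$$

Apply (20) and (21) from the roots downward, and sum over the nodes. We obtain

$$E+J\le C_1\big(\|v\|_T^2+\rho^{-2}+\rho^2E\big),$$

with C₁ independent of ρ. Since T is finite, so is E. When C₁ρ² ≤ 1/2, the last term can be absorbed on the left. ■

**Remark 2.** *The vector λ that defines ℓ contains the unknown errors $N_\mu$. The algorithm does not need to know it, because one selected record satisfies (15) for all λ at once. This is why a deterministic rule withstands a disturbance chosen with full knowledge of that rule.*

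### 3.4 Global stability for a single output

**Theorem 2.** *Let f be real-analytic near the compact set Θ × X, where Θ ⊂ ℝᵖ. There is a constant $C_f$, depending only on f, Θ and X, with the following property. For each δ ∈ (0,1), E-LMS with a suitable ρ is a bounded algorithm of order at most $C_f\delta^{-p}$, and*

$$\|r\|_T^2+(1-\delta)\|e\|_T^2\le(1+\delta)\|v\|_T^2+\frac{C_f}{\delta}\log\frac2\delta \tag{22}$$

*for every θ\* ∈ Θ, every sequence x(k) ∈ X, every real sequence v and every T.*

**Proof:** Let ρ ≤ ρ\*, and choose i with |θ\* − θⁱ| ≤ ρ. In this local filter, consider $V(k)=|N(k)-\hat N(k)|^2$. The clipping in (10) does not increase the distance to N(k). A renewal of ν replaces one nonnegative term of V by $N_\nu(k+1)^2$. Hence

$$V(k+1)\le V(k)-2\rho\,e\,h^T(N-\hat N)+\rho^2e^2|h|^2+\sum_{\nu\text{ renewed at }k}N_\nu(k+1)^2 .$$

We have V(1) ≤ |𝒯| and |h| ≲ 1. Summation gives

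$$2\sum_{k\le T}e\,h^T(N-\hat N)\lesssim\rho^{-1}+\rho\|e\|_T^2+\rho J. \tag{23}$$

By (4) and (8),

$$f(\theta^*,x)-\hat y_i=h^T(N-\hat N)+r_0,\qquad r_0=\sum_\mu\big(h_\mu(\theta^*)-h_\mu(\theta^i)\big)N_\mu .$$

By (7), $\|r_0\|_T^2\lesssim\rho^2E$. Since $2er_0\le\rho e^2+\rho^{-1}r_0^2$, inequality (23) and Theorem 1 imply

$$2\sum_{k\le T}e\,\big(f(\theta^*,x)-\hat y_i\big)\lesssim\rho\big(\|e\|_T^2+\|v\|_T^2\big)+\rho^{-1}. \tag{24}$$

By (7) and the clipping of $\hat N$, all local predictions are bounded by a constant M ≲ 1. This includes the filters whose centers are far from θ\*. Hoeffding's lemma gives

$$\log\sum_ja_j\exp(\rho e\hat y_j)\le\rho e\hat y+\tfrac12\rho^2M^2e^2 .$$

Thus $\log a_i$ increases in each step by at least $\rho e(\hat y_i-\hat y)-\frac12\rho^2M^2e^2$. Since $a_i(1)=1/S$ and $a_i\le1$,

$$2\sum_{k\le T}e\,(\hat y_i-\hat y)\le2\rho^{-1}\log S+\rho M^2\|e\|_T^2. \tag{25}$$

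Add (24) and (25). Because v = e − r, we have 2er = r² + e² − v². Therefore

$$\|r\|_T^2+\|e\|_T^2-\|v\|_T^2\le C_2\rho\big(\|e\|_T^2+\|v\|_T^2\big)+C_2\rho^{-1}\log(2/\rho),$$

with C₂ independent of ρ. The choice ρ = δ·min{ρ\*, 1/C₂} proves (22).

Each node stores one pivot, one LMS coordinate and at most D² weighted records. The order is therefore ≲ S ≲ δ⁻ᵖ, and all operations are tame.

Finally, the pivots, readings, LMS vectors and mixing weights are bounded by construction. The signatures are bounded by (7). The record weights are bounded by Lemma 2 ii), which holds in every local filter. ■

### 3.5 Robustness analysis of MIMO RNN

We return to the network (1), with any number of inputs and outputs. The algorithm sees only u and d. Let $\Lambda_j$ be the Lipschitz constant of F(θ\*, ·) in its j-th feedback argument on 𝒰 × 𝒴ⁿ, and put $\Lambda=\sum_j\Lambda_j$. This number is bounded uniformly over Θ, but it may exceed one.

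**Theorem 3.** *For every γ > 1 and every integer m ≥ 1, there are a bounded finite-order algorithm and a constant β such that*

$$\|d-\hat y\|_T\le\gamma(1+\Lambda^m)\|\varepsilon\|_T+\beta,\qquad\|y-\hat y\|_T\le\gamma(1+2\Lambda^m)\|\varepsilon\|_T+\beta \tag{26}$$

*for all θ\* ∈ Θ, all initial outputs, all inputs, all disturbances and all T. In particular, ε ∈ L₂ implies y − ŷ ∈ L₂.*

**Proof:** We unroll the series-parallel form of the network [19] m times. Let $y^{(0)}(k)$ be the projection of d(k) onto 𝒴, so that $|y(k)-y^{(0)}(k)|\le|\varepsilon(k)|$. For k ≤ 0, give u(k) and $y^{(0)}(k)$ fixed values in 𝒰 and 𝒴. Define

$$y^{(l+1)}(k)=F\big(\theta^*,u(k),y^{(l)}(k-1),\dots,y^{(l)}(k-n)\big).$$

Then $y^{(m)}(k)=f(\theta^*,x(k))$, where x(k) consists of $u(k),\dots,u(k-mn)$ and $y^{(0)}(k-1),\dots,y^{(0)}(k-mn)$. This vector lies in a compact box X and is supplied by a finite delay line. The known function f is a composition of copies of F, so it is analytic near Θ × X.

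Minkowski's inequality gives

$$\|y-y^{(l+1)}\|_T\le\Lambda\big(\|y-y^{(l)}\|_T+\sqrt n\operatorname{diam}\mathcal Y\big).$$

Hence $\|y-y^{(m)}\|_T\le\Lambda^m\|\varepsilon\|_T+\beta_1$, with β₁ uniform over Θ. The vector form of (2) holds with $v=\varepsilon+y-y^{(m)}$, and

$$\|v\|_T\le(1+\Lambda^m)\|\varepsilon\|_T+\beta_1 .$$

Run one E-LMS for each output coordinate, with (1 + δ)/(1 − δ) ≤ γ², and add the inequalities (22). Both $\|e\|_T$ and $\|r\|_T$ are then at most $\gamma\|v\|_T$ plus a constant. Since $y-\hat y=(y-y^{(m)})+r$, (26) follows. ■

### 3.6 The boundary case of unit gain

**Theorem 4.** *For the model (2), the following statements are equivalent.*

*i) Some finite-order algorithm satisfies $\|r\|_T\le\|v\|_T+\beta(\theta^*)$ for all θ\* ∈ Θ, all signals and all T, with β(θ\*) finite.*

*ii) The functions f(θ, ·), θ ∈ Θ, span a finite-dimensional space on X.*

**Proof:** Under ii), choose a basis among these functions and use it as a regressor vector. This vector is bounded on X, so LMS with a small constant step has gain one [3].

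Conversely, suppose that the span is infinite-dimensional and that an algorithm (3) of order q satisfies i). Choose $\theta_0,\dots,\theta_{q+1}\in\Theta$ and $x_1,\dots,x_{q+1}\in X$ such that the vectors $(f(\theta_i,x_j))_j$ are affinely independent. Their convex hull has nonempty interior in $\mathbb R^{q+1}$.

The dimension of a tame set does not increase under a tame map or under closure [18]. The closure of

$$\{(H(z,x_1),\dots,H(z,x_{q+1})):z\in\mathbb R^q\}$$

therefore has empty interior. Hence there are a convex combination $\bar f=\sum_i\lambda_if(\theta_i,\cdot)$ and a number a > 0 such that $\max_j|\bar f(x_j)-H(z,x_j)|\ge a$ for every z.

At time k, present a point $x_j$ attaining this maximum for z(k), together with $d(k)=\bar f(x_j)$. These data satisfy (2) for each $\theta_i$, with a bounded disturbance $v_i$ and an error $r_i$. We have

$$r_i^2-v_i^2=(d-\hat y)\big(2f(\theta_i,x)-d-\hat y\big).$$

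Averaging over i and summing over k gives

$$\sum_i\lambda_i\big(\|r_i\|_T^2-\|v_i\|_T^2\big)=\|d-\hat y\|_T^2\ge a^2T .$$

By i), the left side is at most O(√T). This is a contradiction. ■

## 4. Applications

### 4.1 Time series prediction

The disturbance in Theorem 2 is arbitrary, so the data need not come from a network. Let d be any sequence with values in a known bounded interval, and let x(k) consist of its last n values. Defining v by (2) for each θ gives

$$\sum_{k\le T}\big(d(k)-\hat y(k)\big)^2\le\frac{1+\delta}{1-\delta}\,\min_{\theta\in\Theta}\sum_{k\le T}\big(d(k)-f(\theta,x(k))\big)^2+\beta ,$$

with β independent of T and of the data. Thus one pass with a fixed number of registers predicts almost as well as the globally best network chosen in hindsight, at every horizon simultaneously.

### 4.2 System identification

For contractive networks of the type studied in [1], the attainable gains are determined exactly.

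**Corollary 1.** *Consider single-input single-output networks y = VΦ(Wx) with tanh or logistic units and inputs in an interval of positive length. Suppose Θ is a compact neighborhood of the origin on which Λ ≤ Λ₀ < 1. A finite-order algorithm satisfying*

$$\|y-\hat y\|_T\le\gamma\|\varepsilon\|_T+\beta$$

*for some constant β and all weights, signals and horizons exists if and only if γ > 1.*

**Proof:** Sufficiency follows from Theorem 3 with m large.

For necessity, note that Θ contains the feedback-free networks y = cφ(wu), for a fixed small c ≠ 0 and all small w > 0, where φ is the activation. These functions of u are linearly independent. Indeed, a relation $\sum_ic_i\phi(w_iu)=0$ extends to all real u by analyticity. Since φ is not a polynomial, $\sum_ic_iw_i^l=0$ for infinitely many l. For distinct positive $w_i$, this forces all $c_i=0$. Theorem 4, applied to this subfamily with x = u, excludes γ ≤ 1. ■

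### 4.3 Adaptive tracking

Consider the plant

$$y(k)=f\big(\theta^*,y(k-1),\dots,y(k-n)\big)+u(k)+v(k),$$

where f is analytic near Θ × ℝⁿ and |f| ≤ M on that set. Suppose that the reference $y_{\rm ref}$, the disturbance and the initial outputs have known bounds. Train E-LMS on d = y − u, and apply the control

$$u(k)=y_{\rm ref}(k)-\operatorname{clip}_{[-M,M]}\hat y(k).$$

Then $|y|\le|y_{\rm ref}|+2M+|v|$, so the regressors stay in a known compact box. Theorem 2 holds for arbitrary sequences, and hence in closed loop. Since clipping does not increase |r|,

$$\|y-y_{\rm ref}-v\|_T\le\sqrt{1+\delta}\,\|v\|_T+\beta .$$

For v ∈ L₂, this finite-order controller achieves asymptotic tracking with all hidden weights unknown and without excitation.

## 5. Conclusion

Every analytic output-feedback RNN with bounded weights and signals admits a globally L₂-stable learning algorithm of finite order. For analytic regression models and contractive networks, every gain above one is attainable. Gain one is attainable for a regression model exactly when its linear span is finite-dimensional.

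These are existence results in exact real arithmetic. The forest comes from a finiteness argument, so $C_f$ is not explicit and may be very large. E-LMS represents the weights through stored equations, and its guarantee concerns prediction; without excitation, the weights themselves are not determined by the data. The proof does not cover nonanalytic activations such as ReLU, or general feedback from unmeasured hidden states.
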